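# Ultra-imbalanced classification guided by a single limit risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. [2024] describe the linear classifiers that the square, erf and alpha losses learn from two Gaussian mixtures as the minority prior tends to zero. We give a short, self-contained proof of all four parts of their theorem. After an affine change of score, the erf and alpha risks converge to members of one family of strictly convex functions, and convexity forces their minimizers to converge too. The intercept printed for the alpha loss is wrong by a factor $\alpha$. We give a counterexample and prove the correct formula with an $o(1)$ error. We also give a short proof of their table of $f$-functions.

## 1 Introduction

### 1.1 Motivations and contributions

When one class is very rare, the choice of loss affects the learned classifier even with unlimited data. Jin et al. [2024] study this effect under the name *ultra-imbalanced classification* (UIC). Their Theorem 2 shows that, for Gaussian mixtures, the alpha loss uses the minority covariances in the limit, whereas the square and erf losses do not.

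Their proof has three components. The square and erf cases are quoted from Bach et al. [2006]. For the alpha loss, exponentials are substituted for the loss in the stationarity equations, with no bound on the error. Uniqueness of the resulting solution is argued by computing the Hessian of an auxiliary program. Completing this route requires controlling the unknown minimizer while its intercept diverges.

We take the limit of the risk at *fixed* rescaled parameters, so no such control is needed. Our contributions are as follows:

- We derive the erf and alpha cases from one lemma, whose hypothesis takes one explicit formula to check for each loss. No a priori bound on the slope and no Gaussian tail expansion is used.
- We replace the Hessian calculation for the auxiliary program by completing a square.
- We obtain the $f$-functions of cross entropy and of the focal, poly and vector scaling losses from one inequality, without solving for their optimal predictions.

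The proofs use only calculus, elementary convexity and dominated convergence.

### 1.2 Related literature

**Infinite imbalance:** Parts (i) and (ii) of Theorem 2, including the convex program for the erf loss, are due to Bach et al. [2006]. Owen [2007] found the limiting slope of logistic regression for a fixed minority sample. The closest result to part (iii) is Theorem 4.1 of Glasserman and Li [2021]. They treat empirical risks with a fixed minority sample, for a class of losses that excludes the erf loss, and show along the way that the intercept diverges while the slope stays bounded. For $\alpha<1$ our limit risk is their exponential objective, up to constants. Its stationarity condition is their equality of tilted means.

**Rescaling and convexity:** Shifting the intercept to obtain a limit of the logistic likelihood is familiar from Warton and Shepherd [2010] and Fithian and Hastie [2013]. Sei [2014] applies extreme-value normalizations to general link functions, including the normal one, and leaves convergence of the estimators as a conjecture. We apply such normalizations to the derivative of the loss. Passing from convex objectives to their minimizers is a standard device [Hjort and Pollard, 1993]. Our contribution is to combine these ideas into one proof.

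**AUC and statistical information:** The AUC-optimal direction for two Gaussians is classical [Su and Liu, 1993]. The infimum form of the $f$-function used in Appendix C appears in Nguyen et al. [2009]. The Bayes risk of the alpha loss appears in Sypherd et al. [2022].

## 2 Ultra-imbalance and statistical information

### 2.1 The UIC formulation

Let $Y=1$ label the minority class, and put $\pi=\Pr(Y=1)$ and $\rho=\pi/(1-\pi)$. Let $X_+,X_-\in\mathbb R^d$ have the laws of the predictor $X$ given $Y=1$ and $Y=0$. A score $z$ costs $\phi(z)$ on a majority point and $\phi(-z)$ on a minority point. Up to the factor $1-\pi$, the population risk of the score $w^Tx+b$ is

$$R_\rho(w,b)=\mathbb E\,\phi(w^TX_-+b)+\rho\,\mathbb E\,\phi(-w^TX_+-b).$$

**Definition 1.** UIC is the limit $\rho\to0$ with the laws of $X_\pm$ fixed. For a scalar $a_\rho$ and a fixed vector $\theta$, we write $w\sim a_\rho\theta$ if $w/a_\rho\to\theta$.

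### 2.2 Analysis of Gaussian mixtures

Let $X_\pm$ have law $\sum_{i=1}^{k_\pm}\pi_\pm^iN(\mu_\pm^i,\Sigma_\pm^i)$, with positive weights and positive definite covariances. Write $\mu_\pm$ and $\Sigma_\pm$ for the mean and covariance of $X_\pm$, and $\Psi$ for the standard normal distribution function. The losses are the following.

**Square loss.** $\phi(z)=(1+z)^2$.

**Erf loss.** $\phi(z)=z\Psi(z)+\Psi'(z)$.

**Alpha loss.** For $0<\alpha<1$,

$$\phi(z)=\frac{\alpha}{1-\alpha}\left[(1+e^{\alpha z})^{1/\alpha-1}-1\right].$$

For $\alpha=1$ it is the cross entropy $\log(1+e^z)$. The predicted probability here is $\hat y=1/(1+e^{-\alpha z})$. Using $\hat y=1/(1+e^{-z})$ instead multiplies $(w,b)$ by $\alpha$ and gives the same classifier.

For probability vectors $\omega_\pm\in\mathbb R^{k_\pm}$, set

$$\check\mu_\pm=\sum_i\omega_\pm^i\mu_\pm^i,\qquad \check\Sigma_\pm=\sum_i\omega_\pm^i\Sigma_\pm^i,$$

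$$\Delta=\check\mu_+-\check\mu_-,\qquad S=\alpha\check\Sigma_-+(1-\alpha)\check\Sigma_+ .$$

The weights are chosen by the program

$$\min_{\omega_-,\omega_+}\ \frac1\alpha\sum_i\omega_-^i\log\frac{\omega_-^i}{\pi_-^i}+\frac1{1-\alpha}\sum_i\omega_+^i\log\frac{\omega_+^i}{\pi_+^i}+\frac12\Delta^TS^{-1}\Delta. \tag{1}$$

For $\alpha=1$ we fix $\omega_+=\pi_+$ and omit the middle term. In that case we write $\tilde\mu_-,\tilde\Sigma_-$ for the values of $\check\mu_-,\check\Sigma_-$ at the solution.

**Theorem 2** (Jin et al. [2024], Theorem 2, corrected). *Let $0<\alpha\le1$. Program (1) is convex and has a unique solution. For small $\rho$ each risk below has a minimizer, and under UIC any choice of minimizers satisfies:*

*(i) **Square loss:***
$$w_{\rm mse}\sim2\rho\,\Sigma_-^{-1}(\mu_+-\mu_-),\qquad b_{\rm mse}\to-1.$$

*(ii) **Erf loss:***
$$w_{\rm erf}\sim(-2\log\rho)^{-1/2}\,\tilde\Sigma_-^{-1}(\mu_+-\tilde\mu_-),\qquad b_{\rm erf}\sim-(-2\log\rho)^{1/2}.$$

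*(iii) **Alpha loss:** with $\omega$ solving (1) and a constant $c_\alpha$,*
$$w_\alpha\to\big(\alpha\check\Sigma_-+(1-\alpha)\check\Sigma_+\big)^{-1}(\check\mu_+-\check\mu_-),\qquad b_\alpha=\log\rho+c_\alpha+o(1).$$

*(iv) **Optimality:** if $k_+=k_-=1$, the alpha loss with $\alpha=\frac12$ attains the largest AUC of any linear classifier. This holds for every $\rho>0$.*

The proof is in Appendix A. The original statement has $b_\alpha\sim(\log\rho)/\alpha$ in (iii), which is false. Appendix B gives a counterexample and accounts for the other differences from the printed text.

### 2.3 Comparing loss functions

For a loss $\ell(y,p)$ on predicted probabilities, write $\ell_y(p)=\ell(y,p)$ and $\underline L(\eta)=\inf_p[\eta\ell_1(p)+(1-\eta)\ell_0(p)]$. Jin et al. [2024] compare losses through the function that generates their statistical information,

$$f^\pi(t)=\underline L(\pi)-(\pi t+1-\pi)\,\underline L\!\left(\frac{\pi t}{\pi t+1-\pi}\right).$$

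| Loss | $\ell_1(p)$ | $\ell_0(p)$ | $\tilde f(t,\pi)$ |
|---|---|---|---|
| Cross entropy | $-\log p$ | $\ell_1(1-p)$ | $-(1-t)\pi\log\pi$ |
| Square | $(1-p)^2$ | $\ell_1(1-p)$ | $(1-t)\pi$ |
| Focal, $\gamma\ge0$ | $-(1-p)^\gamma\log p$ | $\ell_1(1-p)$ | $-\frac{1-t}{\gamma+1}\pi\log\pi$ |
| Poly, $\epsilon>-1$ | $-\log p+\epsilon(1-p)$ | $\ell_1(1-p)$ | $-(1-t)\pi\log\pi$ |
| Vector scaling, $\delta>0$ | $\log\big(1+(\frac{1-p}{p})^\delta\big)$ | $-\log(1-p)$ | $-\delta(1-t)\pi\log\pi$ |
| Alpha, $0<\alpha<1$ | $\frac{\alpha}{1-\alpha}(p^{1-1/\alpha}-1)$ | $\ell_1(1-p)$ | $\frac{1-t^\alpha}{1-\alpha}\pi^\alpha$ |

Table 1: The $f$-functions under UIC.

**Theorem 3** (Jin et al. [2024], Theorem 8). *For each row of Table 1 and each $t\ge0$ with $t\neq1$, we have $\tilde f(t,\pi)/f^\pi(t)\to1$ as $\pi\to0$. At $t=1$ both functions vanish.*

The proof is in Appendix C.

## 3 Conclusions

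Under UIC, the limiting erf and alpha classifiers are determined by the exponential rates of the loss derivative near a suitable constant score. The erf loss has the same rates as cross entropy, which explains why the two learn the same limiting direction. For $\alpha<1$ the rate on the minority side is nonzero, and this brings the minority covariances into the limit.

## References

- F. R. Bach, D. Heckerman and E. Horvitz. Considering cost asymmetry in learning classifiers. *JMLR* 7:1713–1741, 2006.
- W. Fithian and T. Hastie. Finite-sample equivalence in statistical models for presence-only data. *Ann. Appl. Stat.* 7:1917–1939, 2013.
- P. Glasserman and M. Li. Linear classifiers under infinite imbalance. arXiv:2106.05797, 2021.
- N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.
- Y. Jin, N. Wang, R. Wu, P. Shi, X. Fu and W. Wang. Ultra-imbalanced classification guided by statistical information. arXiv:2409.04101, 2024.
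- X. Nguyen, M. J. Wainwright and M. I. Jordan. On surrogate loss functions and $f$-divergences. *Ann. Statist.* 37:876–904, 2009.
- A. B. Owen. Infinitely imbalanced logistic regression. *JMLR* 8:761–773, 2007.
- T. Sei. Infinitely imbalanced binomial regression and deformed exponential families. *J. Statist. Plann. Inference*, 2014. arXiv:1303.7297.
- J. Q. Su and J. S. Liu. Linear combinations of multiple diagnostic markers. *JASA* 88:1350–1355, 1993.
- T. Sypherd, M. Diaz, J. K. Cava, G. Dasarathy, P. Kairouz and L. Sankar. A tunable loss function for robust classification: calibration, landscape, and generalization. *IEEE Trans. Inf. Theory* 68, 2022.
- D. I. Warton and L. C. Shepherd. Poisson point process models solve the "pseudo-absence problem" for presence-only data in ecology. *Ann. Appl. Stat.* 4:1383–1402, 2010.

## Appendix A: Proof of Theorem 2

Fix $0<\alpha\le1$, and put $\lambda_-=\alpha$ and $\lambda_+=\alpha-1$. For $(\theta,c)\in\mathbb R^{d+1}$ let $Z_\pm=\theta^TX_\pm+c$. The limit risk is

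$$J(\theta,c)=\mathbb E\int_0^{Z_-}e^{\lambda_-s}\,ds-\mathbb E\int_0^{Z_+}e^{\lambda_+s}\,ds. \tag{2}$$

Since $\mathbb Ee^{C\|X_\pm\|}<\infty$ for every $C$, it is finite and can be differentiated under the expectation. Both terms, with their signs, are convex. The first is strictly convex because $X_-$ has a density.

**Lemma 4.** *Program (1) is convex and has a unique solution $\omega$. The function $J$ has a unique minimizer $(\theta_\alpha,c_\alpha)$, and $\theta_\alpha=S^{-1}\Delta$ evaluated at $\omega$.*

*Proof.* Put $q_\pm^i(\theta)=\theta^T\mu_\pm^i+\frac12\lambda_\pm\theta^T\Sigma_\pm^i\theta$. Completing the square gives

$$\tfrac12\Delta^TS^{-1}\Delta=\max_\theta\left[\theta^T\Delta-\tfrac12\theta^TS\theta\right]=\max_\theta\Big[\sum_i\omega_+^iq_+^i(\theta)-\sum_i\omega_-^iq_-^i(\theta)\Big],$$

with the maximum at $\theta=S^{-1}\Delta$. The left side is therefore a maximum of linear functions of $\omega$, hence convex. It is also smooth, so its partial derivatives are those of the linear function touching it, namely $\pm q_\pm^i(S^{-1}\Delta)$.

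The objective in (1) is thus continuous and strictly convex on a compact convex set, and has a unique minimizer $\omega$. The entries of $\omega$ are positive because $x\log x$ has slope $-\infty$ at $0$. The Lagrange conditions read

$$\omega_\pm^i=\pi_\pm^i\,e^{\lambda_\pm q_\pm^i(\theta)}/M_\pm,\qquad \theta=S^{-1}\Delta, \tag{3}$$

where $M_\pm>0$ are normalizing constants. When $\alpha=1$, the equation for $\omega_+$ holds because $\lambda_+=0$.

For $G\sim N(\mu,\Sigma)$ we have $\mathbb E[e^{h^TG}(G,1)]=e^{h^T\mu+h^T\Sigma h/2}(\mu+\Sigma h,1)$. Take $h=\lambda_\pm\theta$, sum over the components and use (3):

$$\mathbb E\big[e^{\lambda_\pm Z_\pm}(X_\pm,1)\big]=e^{\lambda_\pm c}M_\pm\,\big(\check\mu_\pm+\lambda_\pm\check\Sigma_\pm\theta,\ 1\big).$$

The gradient of $J$ is the difference of these two vectors. The factors in parentheses agree because $S\theta=\Delta$. The scalar factors agree for $c=\log(M_+/M_-)$, because $\lambda_--\lambda_+=1$. So $(\theta,c)$ is a stationary point of the strictly convex function $J$, hence its unique minimizer. ∎

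**Lemma 5.** *Let $\phi$ be convex and differentiable. Suppose that $b_0\in\mathbb R$ and $a,\kappa>0$, depending on $\rho$, satisfy*

$$g_-(s):=\frac{\phi'(b_0+as)}{\kappa}\to e^{\lambda_-s},\qquad g_+(s):=\frac{\rho\,\phi'(-b_0-as)}{\kappa}\to e^{\lambda_+s}$$

*for every $s$ as $\rho\to0$. Suppose also that $|g_\pm(s)|\le Ce^{C|s|}$ for one constant $C$ and all small $\rho$. Then $R_\rho$ has a minimizer for small $\rho$, and any minimizers $(w,b)$ satisfy*

$$w/a\to\theta_\alpha,\qquad (b-b_0)/a\to c_\alpha.$$

*Proof.* By the fundamental theorem of calculus,

$$J_\rho(\theta,c):=\frac{R_\rho(a\theta,\,b_0+ac)-R_\rho(0,b_0)}{a\kappa}=\mathbb E\int_0^{Z_-}g_-(s)\,ds-\mathbb E\int_0^{Z_+}g_+(s)\,ds.$$

For each $r>0$, comparison with (2) and dominated convergence give

$$\sup_{\|(\theta,c)\|\le r}|J_\rho-J|\le\sum_\pm\mathbb E\int_{|s|\le r(1+\|X_\pm\|)}\big|g_\pm(s)-e^{\lambda_\pm s}\big|\,ds\to0.$$

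Take any closed ball centered at $(\theta_\alpha,c_\alpha)$. By Lemma 4, the minimum of $J$ on its boundary exceeds the value at the center. The same then holds for $J_\rho$ when $\rho$ is small. By convexity along rays, $J_\rho$ exceeds its central value everywhere outside the ball. Hence $J_\rho$ attains its minimum, and does so only inside the ball. The radius was arbitrary. ∎

**The proof of (i):** Minimizing the risk is least squares regression of $2Y-1$ on $X$, so

$$w=2\pi(1-\pi)\operatorname{Cov}(X)^{-1}(\mu_+-\mu_-),\qquad b=2\pi-1-w^T\mathbb EX.$$

The claim follows from $\operatorname{Cov}(X)\to\Sigma_-$, $\mathbb EX\to\mu_-$ and $\pi(1-\pi)/\rho\to1$.

**The proof of (ii):** Here $\phi'=\Psi$ is increasing. Define $\tau>0$ by $\Psi'(\tau)/\tau=\rho$. Then $\tau\to\infty$, and taking logarithms gives $\tau\sim(-2\log\rho)^{1/2}$. Choose $b_0=-\tau$, $a=1/\tau$ and $\kappa=\rho$. Since $\Psi'(-\tau+x/\tau)=\rho\tau\,e^{x-x^2/(2\tau^2)}$,

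$$g_-(s)=\int_{-\infty}^se^{x-x^2/(2\tau^2)}\,dx\to e^s,\qquad g_+(s)=\Psi(\tau-s/\tau)\to1.$$

Both functions are positive and bounded by their limits. Lemma 5 with $\alpha=1$ gives

$$\tau w\to\theta_1=\tilde\Sigma_-^{-1}(\mu_+-\tilde\mu_-),\qquad b=-\tau+O(1/\tau).$$

**The proof of (iii):** Here

$$\phi'(z)=\alpha\,\frac{e^{\alpha z}}{1+e^{\alpha z}}\,(1+e^{\alpha z})^{1/\alpha-1}$$

is increasing, and $\phi'(-z)=e^{-z}\phi'(z)$. Choose $b_0=\log\rho$, $a=1$ and $\kappa=\alpha\rho^\alpha$. Then

$$g_\pm(s)=e^{\lambda_\pm s}\,(1+\rho^\alpha e^{\alpha s})^{1/\alpha-2}. \tag{4}$$

The last factor tends to $1$, and is at most $2^{1/\alpha}e^{|s|}$ for $\rho\le1$. Lemma 5 gives $w\to\theta_\alpha=S^{-1}\Delta$ and $b-\log\rho\to c_\alpha$.

**The proof of (iv):** For $\alpha=\frac12$ the last factor in (4) equals $1$. So $J_\rho=J$ and $w_{1/2}=S^{-1}\Delta$ for every $\rho$, where now $\Delta=\mu_+-\mu_-$ and $2S=\Sigma_++\Sigma_-$. With $X_\pm$ independent, a slope $w\neq0$ has AUC

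$$\Pr(w^TX_+>w^TX_-)=\Psi\!\left(\frac{w^T\Delta}{\sqrt{2w^TSw}}\right)\le\Psi\!\left(\sqrt{\tfrac12\Delta^TS^{-1}\Delta}\right)$$

by the Cauchy–Schwarz inequality. The slope $w=0$ has AUC $\frac12$ and obeys the same bound. The bound is attained at $w=S^{-1}\Delta$, including when $\Delta=0$. ∎

## Appendix B: The justification of the corrections

This appendix compares Theorem 2 with its printed form. It is not used in the proofs.

**The intercept in (iii).** Take $d=1$, $X_\pm\sim N(\pm1,1)$ and $\alpha=\frac12$. Then $\phi(z)=e^{z/2}$ and

$$R_\rho(w,b)=e^{-w/2+w^2/8}\big(e^{b/2}+\rho e^{-b/2}\big).$$

The minimizer is exactly $w=2$, $b=\log\rho$. The printed statement gives $w\to2$ and $b\sim2\log\rho$. Rescaling the score leaves $b/w$ unchanged, so no choice of scale makes both printed formulas true. We chose the scale on which the printed slope is correct.

**The range of $\alpha$.** The original theorem states no range. Its proof treats $e^{(1/\alpha-1)z}$ as large for large $z$, which presumes $\alpha<1$. The slope formula can fail for $\alpha>1$. With $\alpha=2$, $X_-\sim N(0,1)$ and $X_+\sim N(1,3)$, it predicts $w\to-1$. But replacing any $w<0$ by $-w$ preserves the law of the majority score and shifts the law of the minority score upward. This strictly lowers the risk, so no minimizer has $w<0$.

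**The convex programs.** The program printed for the erf loss is (1) with $\alpha=1$, written with the origin at $\mu_+$. The program printed for the alpha loss mixes the variables $\xi$ and $\omega$, so it is not well defined as it stands. The intended weights are specified by the fixed-point equations in Appendix A of Jin et al. [2024]. Those equations are exactly (3), with their $w$ equal to $\alpha\theta$. By the proof of Lemma 4, any solution of (3) has $\theta=\theta_\alpha$, and $\theta$ determines $\omega$. Their weights therefore coincide with ours.

**The losses.** As in the margin-based setting of Bach et al. [2006], the square loss uses labels $\pm1$, and the erf loss is convex and symmetric between the classes. In the printed erf formula, $u$ must accordingly be read as the score, and $-\Psi'(-u)$ as $+\Psi'(-u)$.

## Appendix C: Proof of Theorem 3

Let $m(r)=\inf_{0<p<1}[r\ell_1(p)+\ell_0(p)]$. Moving positive factors through the infimum in $\underline L$ gives

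$$f^\pi(t)=(1-\pi)\,[m(\rho)-m(\rho t)]. \tag{5}$$

Every row has $m(0)=0$. It remains to find the behavior of $m(r)$ as $r\to0$.

**Logarithmic losses:** The cross entropy, focal, poly and vector scaling losses satisfy

$$|\ell_1(p)+\delta\log p|\le C,\qquad \ell_0(p)\ge Ap^k\qquad(0<p<1),$$

and $\ell_0(p)=O(p^k)$ as $p\to0$. Here $\delta=1$ except for vector scaling. Also $k=A=1$, except that $k=\gamma+1$ for the focal loss and $A=1+\epsilon>0$ for the poly loss.

The lower bound on $\ell_0$ follows from $-\log(1-p)\ge p$. The four values of $\ell_1(p)+\delta\log p$ are

$$0,\qquad (1-(1-p)^\gamma)\log p,\qquad \epsilon(1-p),\qquad \log(p^\delta+(1-p)^\delta).$$

Each extends continuously to $[0,1]$, and so is bounded.

Put $\beta=\delta/k$ and substitute $p^k=rx$. Then

$$r\ell_1(p)+\ell_0(p)\ge-\beta r\log r+r\,(Ax-\beta\log x-C).$$

The expression in parentheses is bounded below on $x>0$. Conversely, at $x=1$ the left side is $-\beta r\log r+O(r)$. Hence $m(r)=-\beta r\log r+O(r)$.

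**Square loss:** Minimizing the quadratic gives $m(r)=r/(1+r)\sim r$.

**Alpha loss:** The objective is convex in $p$, with derivative $(1-p)^{-1/\alpha}-rp^{-1/\alpha}$. This vanishes at $p=r^\alpha/(1+r^\alpha)$, so

$$m(r)=\frac{\alpha}{1-\alpha}\left[(1+r^\alpha)^{1/\alpha}-1-r\right]\sim\frac{r^\alpha}{1-\alpha}.$$

Thus $m(\rho t)/m(\rho)$ tends to $t^\alpha$ for the alpha loss and to $t$ for the other five. Since $\rho\sim\pi$, equation (5) gives every entry of Table 1. ∎
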